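\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Lw}{{\mathcal{L}^2,\bm{w}}}
\newcommand{\xb}{\bm{x}_i^{(b)}}
\newcommand{\xbt}{\bm{x}_i^{(b)\top}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of a Multiplier Bootstrap Approximation for Stationary Functional Time Series}
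\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui, Dette and Zhou bound the error of a multiplier bootstrap for estimated autoregressive kernels of a short-range dependent, nondegenerate functional time series, uniformly over a class of weighted $\mathcal{L}^2$-norms. We give a short proof of their bound, with a slightly better rate and with no smoothness assumption on the curves. The Gaussian approximation is obtained by resampling one innovation at a time, without truncation, $M$-dependent approximation or coupling. The bootstrap is handled by a single comparison of two Gaussian laws. With $p$ basis functions and block size of order $(n/p)^{1/3}$, their rate holds whenever the autoregressive order is large enough to control the bias, which includes the order chosen in their proof. It holds on a subevent of their event, still of probability tending to one. Neither qualification appears in their statement, and examples show that neither can be omitted under our assumptions.
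\end{abstract}

\section{Introduction}\label{sec1}

Curves recorded one after another in time, such as daily load profiles, are commonly described by functional autoregressions; see \cite{Bosq}. To check a model of this kind, \cite{CDZ}, henceforth CDZ, project $n$ curves on $p$ basis functions, fit an autoregression of order $b$, and examine the fitted coefficient kernels in weighted $\mathcal{L}^2$-norms. Both $p$ and $b$ grow with $n$. Their main result, Theorem 4.2, bounds the error made when the law of the estimation error is replaced by a block multiplier bootstrap of the type used by \cite{Zhou13}.

The study of autoregressions of growing order goes back to \cite{Berk} and \cite{LR}. Uniformity over the weights calls in addition for a Gaussian approximation on convex sets, here in dimension $bp^2$. For independent summands such approximations are due to \cite{Bentkus}, \cite{Raic} and \cite{FK24}, among others, while \cite{Fang}, \cite{CZ} and \cite{LYZ} allow dependence. A different line of work, begun by \cite{Chatterjee}, treats a general function of independent variables by resampling its arguments; see \cite{CR}, \cite{Dung}, \cite{DH} and \cite{KP}. Recently, \cite{JPW} used resampling of innovations to obtain sharp rates for time series over rectangles.

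The proof of CDZ is the only one of their theorem that we know. It truncates the scores, makes them $M$-dependent, and invokes the limit theorem of \cite{Fang} and the coupling of \cite{LYZ}. It then passes to the feasible bootstrap through seven error terms, using a matrix Bernstein inequality and uniform consistency of the residuals. Our aim is a proof that needs none of these steps. Beyond textbook inequalities, we import only Burkholder's inequality and the smoothing of convex sets due to \cite{Ball} and \cite{Bentkus}, both of which CDZ also use.

The main ingredient is an approximate integration by parts for the score sum, obtained by resampling one innovation. We use the time-ordered form of Chatterjee's covariance identity, as in the papers above, and the symmetry argument of \cite{FK22}, which removes the third-order term. What we add is an estimate of both resulting errors by one number, the sum of the square roots of the physical dependence coefficients of \cite{Wu05}. This sum is unaffected by a shift in time, so regressors at lags up to $b$ cost nothing. The resulting rate on convex sets is only of order $n^{-1/4}$ in $n$, but the bound of CDZ contains such a term in any case.

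Two observations dispose of the bootstrap. First, the estimated standard deviations of the basis coefficients cancel exactly. Second, the feasible and the oracle bootstrap are linear images of the same Gaussian multipliers, so their mean square distance controls their total variation distance.

Our statement differs from the printed one in two respects. The bound carries a bias term, which disappears for the order $b\asymp n^{1/(\tau-3)}$ that CDZ choose at the end of their proof, $\tau>5$ being the decay exponent of the dependence. Also, their event is intersected with a second event of probability tending to one. Section~\ref{sec42} explains both points. We do not revisit their results on the size and power of the individual tests.

Section~\ref{sec2} sets up the autoregressive representation, and Section~\ref{sec3} defines the estimator and the bootstrap. Section~\ref{sec4} states the theorem and compares it with the original. Proofs and examples are in the supplemental material that follows.

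\section{Autoregressive representation of functional time series}\label{sec2}

\textbf{Convention}: We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the matching inner product, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$-norm of a random variable. Matrices in $\RR^{bp\times p}$ are identified with vectors in $\RR^D$, where $D=bp^2$. Constants $C,c>0$ depend only on the constants in the assumptions, and $n$ is taken sufficiently large.

Let $\{Y_i\}_{i\in\mathbb{Z}}$ be a centered stationary sequence in $\mathcal{L}^2([0,1])$ with $\EE|Y_i|_{\mathcal{L}^2}^2<\infty$. In a fixed orthonormal basis $\{\alpha_k\}$, write
\[
Y_i=\sum_{k\ge1}f_kx_{i,k}\alpha_k,\qquad f_k>0,\qquad \EE x_{i,k}^2=1.
\]
Put $\bm{x}_i=(x_{i,1},\dots,x_{i,p})^\top$, $\bm{\Gamma}(j)=\EE[\bm{x}_i\bm{x}_{i+j}^\top]$ and $\xb=(\bm{x}_{i-1}^\top,\dots,\bm{x}_{i-b}^\top)^\top$. Linear projection of $\bm{x}_i$ on its past gives
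\begin{equation}\label{ar}
\bm{x}_i=\sum_{j=1}^b\bm{\Phi}_j\bm{x}_{i-j}+\bm{\xi}_i+\bm{\epsilon}_i,\qquad
\bm{\xi}_i=\sum_{j>b}\bm{\Phi}_j\bm{x}_{i-j},
\end{equation}
where $\{\bm{\epsilon}_i\}$ is stationary and $\bm{\epsilon}_i$ is uncorrelated with $\bm{x}_{i-1},\bm{x}_{i-2},\dots$. Lemma~\ref{lem_phi} justifies the series under our assumptions. The size of the omitted lags is measured by
\[
\beta_n=(\EE|\bm{\xi}_i|^2)^{1/2}.
\]

Let $\bm{F}={\rm diag}(f_1,\dots,f_p)$ and $\bm{\alpha}=(\alpha_1,\dots,\alpha_p)^\top$. A matrix $\bm{M}\in\RR^{bp\times p}$ with $p\times p$ blocks $\bm{M}_1,\dots,\bm{M}_b$ defines a vector $\cK(\bm{M})$ of $b$ kernels by
\[
\cK(\bm{M})_j(u,v)=\bm{\alpha}^\top(v)\bm{F}^{-1}\bm{M}_j\bm{F}\bm{\alpha}(u).
\]
The autoregressive coefficient kernels are $\bm{\psi}=\cK(\bm{\Phi})$, where $\bm{\Phi}=(\bm{\Phi}_1,\dots,\bm{\Phi}_b)^\top$. Kernels are measured in the norms
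\[
|\bm{g}|_\Lw=\frac1b\sum_{j=1}^b|g_j/w_j|_{\mathcal{L}^2},\qquad \bm{w}\in\mathcal{W},
\]
where $\mathcal{W}$ consists of all vectors of $b$ positive continuous functions on $[0,1]^2$. It contains the class of weights used by CDZ.

\section{Estimation and multiplier bootstrap}\label{sec3}

\subsection{Least squares estimation of the kernels}

Sums over $i$ run from $b+1$ to $n$ unless stated otherwise. Define
\[
\bm{S}=\frac1n\sum_i\xb\xbt,\qquad
\widehat{\bm{\Phi}}=\bm{S}^{-1}\frac1n\sum_i\xb\bm{x}_i^\top,\qquad
\widehat{\bm{\psi}}=\cK(\widehat{\bm{\Phi}}),
\]
and the residuals $\widehat{\bm{\epsilon}}_i=\bm{x}_i-\widehat{\bm{\Phi}}^\top\xb$. If $\bm{S}$ is singular, the statistics may be defined arbitrarily. The scores, their normalized sum and its $D\times D$ covariance matrix are
\[
\bm{z}_i=\xb\bm{\epsilon}_i^\top,\qquad \bm{Z}=\frac1{\sqrt n}\sum_i\bm{z}_i,\qquad \bm{\Xi}_n={\rm Cov}(\bm{Z}).
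\]
The coordinates of $\bm{z}_i$ are the centered variables $z_{i,a}=x_{i-j,k}\epsilon_{i,l}$, indexed by $a=(j,k,l)$.

\subsection{The bootstrap process}

Let $m$ be a block size and $n_0=n-m-b+1$. Let the $N_j$ be independent standard normal variables, independent of the time series. For any sequence $\{\bm{U}_i\}$ of matrices put
\[
\cM(\bm{U}_i)=\frac1{\sqrt{mn_0}}\sum_{j=b+1}^{n-m+1}N_j\sum_{i=j}^{j+m-1}\bm{U}_i .
\]
We write $\Pr^*$, $\EE^*$ and ${\rm Cov}^*$ when conditioning on the time series. The oracle sum is $\bm{Z}^*=\cM(\bm{z}_i)$, with $\widetilde{\bm{\Xi}}_n={\rm Cov}^*(\bm{Z}^*)$. The bootstrap process is
\[
\widehat{\bm{B}}_n=\cK(\bm{S}^{-1}\widehat{\bm{Z}}^*),\qquad
\widehat{\bm{Z}}^*=\cM(\xb\widehat{\bm{\epsilon}}_i^\top).
\]

These formulas appear to involve the unknown $\bm{F}$. The algorithms of CDZ replace it throughout by a positive diagonal estimate $\widehat{\bm{F}}$, and so replace $\bm{x}_i$ by $\bm{J}\bm{x}_i$ with $\bm{J}=\widehat{\bm{F}}^{-1}\bm{F}$. This changes each block $\bm{M}_j$ of $\widehat{\bm{\Phi}}$, and of $\bm{S}^{-1}\widehat{\bm{Z}}^*$, into $\bm{J}^{-1}\bm{M}_j\bm{J}$. Since
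\[
\widehat{\bm{F}}^{-1}(\bm{J}^{-1}\bm{M}_j\bm{J})\widehat{\bm{F}}=\bm{F}^{-1}\bm{M}_j\bm{F},
\]
both $\widehat{\bm{\psi}}$ and $\widehat{\bm{B}}_n$ are unchanged. They are therefore exactly the feasible statistics (see also Remark~\ref{rem_hybrid}), and the law of $\widehat{\bm{B}}_n$ under $\Pr^*$ is its law given the observed coefficients.

\section{Main results}\label{sec4}

\subsection{Multiplier bootstrap approximation}

Let $\{\eta_t\}_{t\in\mathbb{Z}}$ be i.i.d.\ random elements, $\{\eta_t'\}$ an independent copy, and $\cF_t=\sigma(\eta_s:s\le t)$. For a function $U$ of the $\eta$'s, let $U^t$ be its value after $\eta_t$ is replaced by $\eta_t'$, and put
\[
\Delta_tU=U-U^t,\qquad \Theta_r(U)=\sum_{t\in\mathbb{Z}}\|\Delta_tU\|_r .
\]
The constants in the following assumptions do not depend on $n,p,b$ or on the coordinate.

\begin{assumption}\label{a1}
For some $\tau>5$, $\|\bm{\Gamma}(j)\|\le C(1+|j|)^{-\tau}$ for all $j$. The covariance matrix of any finite set of the variables $x_{i,k}$ has smallest eigenvalue at least $\kappa>0$.
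\end{assumption}

\begin{assumption}\label{a2}
$x_{i,k}=G_k(\dots,\eta_{i-1},\eta_i)$ for measurable functions $G_k$, with $\|x_{i,k}\|_8\le C$ and $\|\Delta_{i-u}x_{i,k}\|_8\le C(1+u)^{-4}$ for $u\ge0$.
\end{assumption}

\begin{assumption}\label{a3}
$\|z_{i,a}\|_4\le C$ and $\lambda_{\min}(\bm{\Xi}_n)\ge\kappa$.
\end{assumption}

These follow from Assumptions 4.1--4.4 of CDZ and the eigenvalue condition in their theorem. CDZ use one exponent $\tau>5$ for both the covariances and the dependence measure, and moments of order $q>9$. Their Assumptions 2.1, 4.5 and 4.6 will not be needed. Define the rates
\[
\gamma_n=b^{7/8}p^{3/2}n^{-1/4}\Big\{\Big(1+\frac{n\beta_n}{bp^2}\Big)\log n\Big\}^{1/2},\qquad
\lambda_n=bp^{17/6}n^{-1/3}.
\]

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $p\le n$, $b=\bigO(n^{2/3})$ and $m\asymp(n/p)^{1/3}$. Let $h_n\to\infty$ and
\[
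\mathcal{A}_n=\big\{|\widetilde{\bm{\Xi}}_n-\bm{\Xi}_n|\le\lambda_nh_n\big\}.
\]
(a) We have $\Pr(\mathcal{A}_n^c)\le C/h_n$. There is an event $\mathcal{B}_n$, determined by the time series, with $\Pr(\mathcal{B}_n^c)\le C(1/h_n+1/\log n)$, such that on $\mathcal{A}_n\cap\mathcal{B}_n$
\begin{equation}\label{bound}
\sup_{x\in\RR,\,\bm{w}\in\mathcal{W}}\Big|\Pr^*\big(|\widehat{\bm{B}}_n|_\Lw\le x\big)-\Pr\big(\sqrt n|\widehat{\bm{\psi}}-\bm{\psi}|_\Lw\le x\big)\Big|\le C(\gamma_n+\lambda_nh_n).
\end{equation}
(b) If moreover $\beta_n=\bigO(bp^2/n)$, the right-hand side of \eqref{bound} is at most
\begin{equation}\label{bound2}
C\big(b^{7/8}p^{3/2}n^{-1/4}\sqrt{\log n}+bp^{17/6}n^{-1/3}h_n\big).
\end{equation}
This is the case whenever $n=\bigO(b^{\tau-1}p^{3/2})$, and in particular for $b\asymp n^{1/(\tau-3)}$.
\end{theorem}

Part (b) also applies if $\{\bm{x}_i\}$ is an autoregression of order at most $b$. If $\beta_n\le C\sqrt p\,e^{-cb}$, it applies as soon as $b\ge c^{-1}\log n$.

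\subsection{Comparison with the original statement}\label{sec42}

The bound in Theorem 4.2 of CDZ is a constant multiple of
\begin{equation}\label{cdz}
\begin{split}
&\min\big\{D^{7/4}n^{-\frac12+\frac9{2q}+\frac2{\tau-1}},\,D^{5/6}n^{\frac2{3r}-\frac13}(\log n)^{1/3}\big\}\\
&\qquad+b^{7/8}p^{3/2}n^{-1/4+1/q}+bp^{17/6}n^{-1/3}h_n,
\end{split}
\end{equation}
where $r$ depends on $q$ and $\tau$. The last two terms alone dominate \eqref{bound2}, so \eqref{cdz} follows for all their $q$ and $\tau$. The constant in their definition of $\mathcal{A}_n$ can be absorbed in $h_n$.

We read their notation as their proof uses it. The condition $m=\bigO((n/p)^{1/3})$ comes from balancing two errors and means exact order. The prediction errors are treated as stationary, with coefficients that do not depend on $i$, which gives \eqref{ar}.

Two differences are substantive. First, the statement of CDZ puts no lower bound on $b$. Their proof removes the bias by choosing $b\asymp n^{1/(\tau-3)}$ and a smoothness index $d<6$. Part (b) covers this choice with no condition on $d$, and Example~\ref{ex1} shows that some condition on $b$ is necessary. Second, they assert the bound on all of $\mathcal{A}_n$, while their proof also uses estimates for the design matrix and the residuals that hold only in probability. The event $\mathcal{B}_n$ accounts for these, and Example~\ref{ex2} shows that it is needed.

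Both examples satisfy all the assumptions of CDZ on the process, if smoothness means ordinary continuous differentiability. CDZ also require the highest derivative to be absolutely continuous. That requirement is incompatible with their other assumptions (Remark~\ref{rem_smooth}), a further reason for proving the theorem without it.

\appendix
\section*{\centering Supplemental Material}

\section{Technical proof of the main result}\label{appA}

\noindent\textbf{Proof of Theorem~\ref{main}}.
Part (b) follows from the bound $\beta_n\le C\sqrt p\,b^{2-\tau}$ in Lemma~\ref{lem_phi}. We prove (a) in four steps. Note that $n_0\ge n/2$ for large $n$, and that $\Theta_4(z_{i,a})\le Cp^{1/4}$ by Lemma~\ref{lem_z}.

\medskip\noindent(1) The event $\mathcal{A}_n$.
Let $U_{j,a}=m^{-1/2}\sum_{i=j}^{j+m-1}z_{i,a}$. The $(a,a')$ entry of $\widetilde{\bm{\Xi}}_n$ is $n_0^{-1}\sum_jU_{j,a}U_{j,a'}$. We have $\|U_{j,a}\|_4\le Cp^{1/4}$ by Lemma~\ref{lem_mom}(b), and $\Theta_4(U_{j,a})\le C\sqrt m\,p^{1/4}$ by the triangle inequality. By parts (c) and (b) of that lemma, the entry has standard deviation at most $C\sqrt{mp/n}$.

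With $\zeta(u)=\EE[z_{0,a}z_{u,a'}]$, its bias is
\[
\sum_{u\in\mathbb{Z}}\Big\{\Big(1-\frac{|u|}m\Big)_+-\Big(1-\frac{b+|u|}n\Big)_+\Big\}\zeta(u),
\]
which is at most $C\sqrt p\,(1/m+b/n)$ in absolute value by Lemma~\ref{lem_z}(b). Hence
\[
\EE|\widetilde{\bm{\Xi}}_n-\bm{\Xi}_n|\le CD\sqrt p\,\big(\sqrt{m/n}+1/m+b/n\big)\le C\lambda_n,
\]
and Markov's inequality gives $\Pr(\mathcal{A}_n^c)\le C/h_n$.

\medskip\noindent(2) Linearization.
Put
\[
\rho_n=b^{3/2}p^{5/2}n^{-1/2}+\sqrt{nbp}\,\beta_n,\qquad\text{so that}\qquad\gamma_n^2=D^{1/4}\rho_n\log n.
\]
If $\gamma_n>1$, then \eqref{bound} is trivial with $\mathcal{B}_n$ the whole space. So assume $\gamma_n\le1$, which gives $\rho_n\le\gamma_n/\log n$.

Let $\bm{\Sigma}=\EE[\xb\xbt]$, whose eigenvalues lie in $[\kappa,C]$ by Assumption~\ref{a1}, and define
\[
\bm{V}=\sqrt n\,\bm{\Sigma}(\widehat{\bm{\Phi}}-\bm{\Phi}),\qquad \bm{V}^*=\bm{\Sigma}\bm{S}^{-1}\widehat{\bm{Z}}^*.
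\]
The two events in \eqref{bound} are $\{\bm{V}^*\in K\}$ and $\{\bm{V}\in K\}$ for the closed convex set $K=\{\bm{M}:|\cK(\bm{\Sigma}^{-1}\bm{M})|_\Lw\le x\}$. We compare both with $\{\bm{G}\in K\}$, where $\bm{G}\sim\mathcal{N}(\bm{0},\bm{\Xi}_n)$.

Set $\bm{R}=n^{-1/2}\sum_i\xb\bm{\xi}_i^\top$, $\bm{R}^*=\cM(\xb\bm{\xi}_i^\top)$ and $\bm{S}^*=\cM(\xb\xbt)$. By \eqref{ar},
\begin{equation}\label{ident}
\sqrt n(\widehat{\bm{\Phi}}-\bm{\Phi})=\bm{S}^{-1}(\bm{Z}+\bm{R}),\qquad
\widehat{\bm{Z}}^*=\bm{Z}^*+\bm{R}^*-\bm{S}^*(\widehat{\bm{\Phi}}-\bm{\Phi}).
\end{equation}
For a stationary sequence, $\EE|\cM(\bm{U}_i)|^2=m^{-1}\EE|\bm{U}_1+\dots+\bm{U}_m|^2$. Each entry of $\xb\xbt$ has $\Theta_2\le C$ by Lemma~\ref{lem_mom}(c). Also $\EE\bm{S}=(1-b/n)\bm{\Sigma}$ and $|\bm{\Sigma}|^2\le Cbp$. Applying Lemma~\ref{lem_mom}(b) entry by entry, we get
\begin{equation}\label{moments}
\begin{gathered}
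\EE|\bm{Z}|^2+\EE|\bm{Z}^*|^2\le Cbp^{5/2},\qquad
\EE\|\bm{S}-\bm{\Sigma}\|^2\le Cb^2p^2/n,\\
\EE|\bm{S}^*|^2\le C(mbp+b^2p^2).
\end{gathered}
\end{equation}
In particular, the event $\cE=\{\|\bm{S}-\bm{\Sigma}\|\le\kappa/2\}$ has $\Pr(\cE^c)\le C\rho_n$. On $\cE$ we have $\|\bm{S}\|+\|\bm{S}^{-1}\|\le C$ and $\|\bm{\Sigma}\bm{S}^{-1}-\bm{I}\|\le C\|\bm{S}-\bm{\Sigma}\|$.

Write $|\cdot|_*=(\EE^*|\cdot|^2)^{1/2}$ and $Q=(bp\sum_i|\bm{\xi}_i|^2)^{1/2}$, so that $\|Q\|_2\le\rho_n$. The coefficient of each $\bm{U}_i$ in $\cM(\bm{U}_i)$ has variance at most $1/n_0$. Thus, on $\cE$,
\[
|\bm{R}|+|\bm{R}^*|_*\le\frac C{\sqrt n}\sum_i|\xb||\bm{\xi}_i|\le C\Big(\tr\bm{S}\sum_i|\bm{\xi}_i|^2\Big)^{1/2}\le CQ,
\]
and \eqref{ident} yields
\begin{align*}
|\bm{V}-\bm{Z}|&\le C\big(\|\bm{S}-\bm{\Sigma}\|\,|\bm{Z}|+Q\big),\\
|\bm{V}^*-\bm{Z}^*|_*&\le C\big(\|\bm{S}-\bm{\Sigma}\|\,|\bm{Z}^*|_*+Q+n^{-1/2}|\bm{S}^*|_*(|\bm{Z}|+Q)\big).
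\end{align*}
Now use the Cauchy--Schwarz inequality and \eqref{moments}. Since $b^{3/2}p^{9/4}n^{-1/2}\le\rho_n\le1$ and $bp^{7/4}\sqrt{m/n}\le C\lambda_n$, we obtain
\begin{equation}\label{lin}
\EE\big[|\bm{V}-\bm{Z}|\bm{1}_\cE\big]\le C\rho_n,\qquad
\EE\big[|\bm{V}^*-\bm{Z}^*|_*\bm{1}_\cE\big]\le C(\rho_n+\lambda_n).
\end{equation}

\medskip\noindent(3) The law of the estimator.
Take $\sigma=\gamma_nD^{-1/4}$, so that $\rho_n/\sigma=\gamma_n/\log n$. Let $H_-\le\bm{1}_K\le H_+$ be the functions in Lemma~\ref{lem_smooth}. By Lemma~\ref{lem_z}(a), Proposition~\ref{prop_ga} applies to $\bm{Z}$ with $L=Cp^{1/8}$, hence with $\rho\le Cbp^{5/2}n^{-1/2}\le C\rho_n$. Together with \eqref{lin}, it gives
\[
|\EE H_\pm(\bm{V})-\EE H_\pm(\bm{G})|\le\Pr(\cE^c)+C\Big\{\frac{\rho_n}\sigma+\Big(\frac{\rho_n}\sigma\Big)^2\log n\Big\}\le C\gamma_n.
\]
As $\EE[H_+(\bm{G})-H_-(\bm{G})]\le CD^{1/4}\sigma=C\gamma_n$, we conclude that
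\begin{equation}\label{real}
|\Pr(\bm{V}\in K)-\Pr(\bm{G}\in K)|\le C\gamma_n .
\end{equation}

\medskip\noindent(4) The law of the bootstrap.
Define
\[
\mathcal{B}_n=\cE\cap\big\{|\bm{V}^*-\bm{Z}^*|_*\le\gamma_n+\lambda_nh_n\big\}.
\]
By \eqref{lin} and Markov's inequality, $\Pr(\mathcal{B}_n^c)\le C(1/\log n+1/h_n)$. Given the time series, $\bm{Z}^*=\bm{A}\bm{N}$ and $\bm{V}^*=\bm{A}'\bm{N}$, where $\bm{N}$ is the vector of multipliers and $\bm{A},\bm{A}'$ are $D\times n_0$ matrices. They satisfy $\bm{A}\bm{A}^\top=\widetilde{\bm{\Xi}}_n$ and $|\bm{A}'-\bm{A}|=|\bm{V}^*-\bm{Z}^*|_*$. On $\mathcal{A}_n\cap\mathcal{B}_n$, Lemma~\ref{lem_tv} therefore gives
\[
|\Pr^*(\bm{V}^*\in K)-\Pr(\bm{G}\in K)|\le C(\gamma_n+\lambda_nh_n)
\]
for all Borel sets $K$. Adding \eqref{real} proves \eqref{bound}. \hfill$\square$

\begin{remark}\label{rem_hybrid}\rm
Unlike their Algorithm 1, display (3.24) of CDZ can be read as forming residuals from $\bm{J}\bm{x}_i$ with the coefficients fitted to $\bm{x}_i$. The proof covers this version too. Its only effect is to replace each $\widehat{\bm{\Phi}}_j$ by $\bm{J}^{-1}\widehat{\bm{\Phi}}_j\bm{J}$ in the second identity of \eqref{ident}. For the sample variances $\widehat f_k^2$, Lemma~\ref{lem_mom} shows that $\chi=\max_{k\le p}|\widehat f_k^2/f_k^2-1|$ has $\EE\chi^2\le Cp/n$. Add the condition $\chi\le1/2$ to $\cE$. Since $|\bm{\Phi}|\le C\sqrt p$, the new coefficient error is at most $C(|\widehat{\bm{\Phi}}-\bm{\Phi}|+\sqrt p\,\chi)$, and \eqref{lin} is unchanged.
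\end{remark}

\section{Examples on the form of the statement}\label{appB}

This section is not used in the proof. In both examples $\{\alpha_k\}$ is the cosine basis, $f_k=k^{-3}$, the weights equal $1$, $p\asymp n^{1/100}$, $m\asymp(n/p)^{1/3}$ and $h_n=\log n$. The $\bm{\epsilon}_i$ are i.i.d.\ Gaussian, so the $\bm{z}_i$ are martingale differences and $\bm{\Xi}_n=(1-b/n)\,{\rm Cov}(\bm{\epsilon}_0)\otimes\bm{\Sigma}$. The moment, dependence and eigenvalue assumptions hold with $\tau=103$ and $q=100$, and \eqref{cdz} tends to zero.

\begin{example}[A condition on the order is needed]\label{ex1}\rm
Let the $\epsilon_{i,k}$ be independent centered Gaussian variables, of variance $4/5$ for $k=1$ and $1$ otherwise. Put $x_{i,1}=\epsilon_{i,1}-\epsilon_{i-1,1}/2$ and $x_{i,k}=\epsilon_{i,k}$ for $k\ge2$, and choose $p=2^b$. Then $\xi_{i,1}=-2^{-b-1}\epsilon_{i-b-1,1}$. One entry of $\bm{S}(\widehat{\bm{\Phi}}-\bm{\Phi})$ is
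\[
\frac1n\sum_ix_{i-b,1}(\epsilon_{i,1}+\xi_{i,1})=\frac1{5p}+\bigO_\Pr(n^{-1/2}).
\]
We have $\Pr(\cE)\to1$ by \eqref{moments}, and $b^{-1}p^{-3}|\bm{M}|\le|\cK(\bm{M})|_\Lw\le p^3|\bm{M}|$. So, with probability tending to one,
\[
\sqrt n|\widehat{\bm{\psi}}-\bm{\psi}|_\Lw\ge c\sqrt n/(bp^4)>n^{1/4}.
\]
On the other hand, $\sum_i|\widehat{\bm{\epsilon}}_i|^2\le\sum_i|\bm{x}_i|^2$ gives
\[
|\widehat{\bm{Z}}^*|_*^2\le\frac m{n_0}\max_i|\xb|^2\sum_i|\bm{x}_i|^2=\bigO_\Pr(mbp^2\log n),
\]
whence $\EE^*|\widehat{\bm{B}}_n|_\Lw=o_\Pr(n^{1/4})$. The left-hand side of \eqref{bound} tends to $1$ in probability.
\end{example}

\begin{example}[The event $\mathcal{A}_n$ is not enough]\label{ex2}\rm
Let all $x_{i,k}$ be independent standard normal and $b\asymp n^{1/100}=n^{1/(\tau-3)}$. Then $\bm{\Phi}=\bm{0}$ and $\bm{z}_i=\xb\bm{x}_i^\top$. Modify the sample by setting $\bm{x}_i=\bm{0}$ for $i\le2b(p+1)$, except that $\bm{x}_{2bk}$ is $M$ times the $k$th unit vector for $k=1,\dots,p$.

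The modified scores do not depend on $M$, and only $\bigO(bp)$ blocks have changed. So $\widetilde{\bm{\Xi}}_n$ changes by $\bigO_\Pr(bpD/n)=o_\Pr(\lambda_n)$. For each large $n$ we can therefore fix a sample whose modifications satisfy the inequality defining $\mathcal{A}_n$ strictly, for every $M$.

Now $\bm{S}=\bm{S}_0+(M^2/n)\bm{I}$ with $\bm{S}_0$ fixed. As $M\to\infty$, we have $\widehat{\bm{\Phi}}=\bigO(M^{-2})$, the matrices $\xb\widehat{\bm{\epsilon}}_i^\top=\bm{z}_i-\xb\xbt\widehat{\bm{\Phi}}$ stay bounded, and $\EE^*|\widehat{\bm{B}}_n|_\Lw\to0$. Under the sampling law $\widehat{\bm{\psi}}\ne\bm{\psi}$ almost surely, so some $x>0$ has $\Pr(\sqrt n|\widehat{\bm{\psi}}-\bm{\psi}|_\Lw\le x)<1/4$. Choose $M$ with $\EE^*|\widehat{\bm{B}}_n|_\Lw<x/4$. This inequality and membership in $\mathcal{A}_n$ persist on a neighborhood of the modified sample, which has positive probability. There the left-hand side of \eqref{bound} exceeds $1/2$.
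\end{example}

\begin{remark}\label{rem_smooth}\rm
Assumptions 2.1 and 4.6 of CDZ give $f_k\asymp k^{-s}$ with $s\le d+1$, and ask that $Y_0^{(d)}$ be absolutely continuous almost surely. This contradicts the eigenvalue and moment conditions on the $x_{i,k}$. Indeed, the piecewise polynomials of degree at most $d$ on $N$ equal intervals $I$ form a space of dimension $M=(d+1)N$. Let $\Pi$ project on the functions in ${\rm span}\{\alpha_k:M<k\le3M\}$ orthogonal to this space. Its rank is at least $M$, so $U_N=N^{2s-1}|\Pi Y_0|_{\mathcal{L}^2}^2$ has $\EE U_N\ge c$, while $\|U_N\|_2\le C$. Taylor's formula gives $U_N\le\sum_I(\int_I|Y_0^{(d+1)}|)^2\to0$ almost surely. By uniform integrability $\EE U_N\to0$, a contradiction.
\end{remark}

\section{Additional technical results}\label{appC}

\subsection{Autoregressive coefficients and scores}

Decay of prediction coefficients and of inverse matrices is classical; see \cite{Baxter} and \cite{Jaffard}. To get constants free of $p$, we read decay as smoothness under modulation, as in \cite{GK}.

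\begin{lemma}\label{lem_phi}
Under Assumption~\ref{a1}, the representation \eqref{ar} holds. If $\bm{\phi}_j^\top$ is the $l$th row of $\bm{\Phi}_j$ and $\nu=\lceil\tau\rceil-2\ge4$, then $\sum_jj^{2\nu}|\bm{\phi}_j|^2\le C$. Consequently $\beta_n\le C\sqrt p\,b^{2-\tau}$.
\end{lemma}

\noindent\textit{Proof}: The operator $\mathcal{T}=(\bm{\Gamma}(j-k))_{j,k\ge1}$ on $\ell^2(\mathbb{N};\mathbb{C}^p)$ satisfies $\kappa\le\mathcal{T}\le\sum_u\|\bm{\Gamma}(u)\|\le C$. So the projection of $x_{0,l}$ on the past has square summable coefficients $\bm{\phi}=(\bm{\phi}_j)$. They solve $\mathcal{T}\bm{\phi}=\bm{y}$, where $\bm{y}_j$ is the $l$th column of $\bm{\Gamma}(j)$.

Let the unitary operator $\mathcal{U}_t$ multiply the $j$th block by $e^{\mathrm{i}jt}$, and put $\mathcal{T}_t=\mathcal{U}_t\mathcal{T}\mathcal{U}_{-t}$. Then
\[
\mathcal{U}_t\bm{\phi}=\mathcal{T}_t^{-1}\mathcal{U}_t\bm{y},\qquad\|\mathcal{T}_t^{-1}\|\le1/\kappa.
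\]
The $u$th block diagonal of $\mathcal{T}_t$ has entries $e^{\mathrm{i}ut}\bm{\Gamma}(u)$, and $\sum_u|u|^\nu\|\bm{\Gamma}(u)\|\le C$ because $\nu<\tau-1$. Hence $\mathcal{T}_t$ and $\mathcal{U}_t\bm{y}$ have $\nu$ derivatives in norm, all bounded by $C$. So does $\mathcal{T}_t^{-1}$, by repeated use of $(\mathcal{T}_t^{-1})'=-\mathcal{T}_t^{-1}\mathcal{T}_t'\mathcal{T}_t^{-1}$. Thus the $\nu$th derivative of $\mathcal{U}_t\bm{\phi}$ at zero, whose blocks are $(\mathrm{i}j)^\nu\bm{\phi}_j$, has norm at most $C$. Finally, $\EE\xi_{0,l}^2\le\|\mathcal{T}\|\sum_{j>b}|\bm{\phi}_j|^2\le Cb^{-2\nu}$ and $\nu\ge\tau-2$. \hfill$\square$

\begin{lemma}\label{lem_z}
Under Assumptions \ref{a1}--\ref{a3}, put $\delta_a(u)=\|\Delta_{i-u}z_{i,a}\|_4$. Uniformly in $a,a'$ and $b$:\\
(a) $\sum_u\delta_a(u)^{1/2}\le Cp^{1/8}$, and hence $\Theta_4(z_{i,a})\le Cp^{1/4}$;\\
(b) $|\EE[z_{0,a'}z_{u,a}]|\le C\sqrt p\,(1+|u|)^{-3}$ for all $u\in\mathbb{Z}$.
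\end{lemma}

\noindent\textit{Proof}: Let $\omega(u)=(1+u)^{-4}$ for $u\ge0$ and $\omega(u)=0$ otherwise, so that $\omega*\omega\le C\omega$. By Lemma~\ref{lem_phi}, each row of $\bm{\Phi}_j$ has $\ell^1$-norm at most $C\sqrt p\,\omega(j)$. From $\bm{\epsilon}_i=\bm{x}_i-\sum_j\bm{\Phi}_j\bm{x}_{i-j}$ we get
\[
\|\epsilon_{i,l}\|_8\le C\sqrt p,\qquad\|\Delta_{i-u}\epsilon_{i,l}\|_8\le C\sqrt p\,\omega(u).
\]
For $a=(j,k,l)$, H\"older's inequality now gives
\begin{equation}\label{delta}
\delta_a(u)\le C\sqrt p\,\{\omega(u)+\omega(u-j)\}.
\end{equation}
Also $\delta_a(u)\le2\|z_{i,a}\|_4\le C$. Therefore $\sum_u\delta_a(u)^{1/2}\le C\sum_{u\ge1}\min(1,p^{1/4}u^{-2})\le Cp^{1/8}$, which is (a).

For (b) we may take $u\ge1$, and it suffices to show that $\|\EE[z_{u,a}|\cF_0]\|_2\le C\sqrt p\,u^{-3}$. If $j\le u/2$, Lemma~\ref{lem_mom}(a) bounds this norm by $\sum_{v\ge u}\delta_a(v)$, and \eqref{delta} applies. If $j>u/2$, then $x_{u-j,k}$ is $\cF_s$-measurable for $s=\lfloor u/2\rfloor$. Conditioning on $\cF_s$ first and using the same lemma, we bound the norm by
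\[
\|x_{u-j,k}\|_4\,\|\EE[\epsilon_{u,l}|\cF_s]\|_4\le C\sqrt p\sum_{v\ge u/2}\omega(v)\le C\sqrt p\,u^{-3}.
\]
\hfill$\square$

\subsection{Gaussian approximation}

The next proposition holds for any stationary function of the innovations, not only for the scores. The symmetrization in step (2) of its proof is that of \citet[Lemma 3.1]{FK22}, and the Frobenius bound on the Hessian in step (4) follows \cite{Meckes}.

\begin{proposition}\label{prop_ga}
Let $\bm{z}_i\in\RR^D$ be a fixed measurable function of $(\dots,\eta_{i-1},\eta_i)$, centered and with finite fourth moments. Suppose that $\delta_a(u)=\|\Delta_{i-u}z_{i,a}\|_4$ satisfies $\sum_u\delta_a(u)^{1/2}\le L$ for every coordinate $a$. Let $\bm{Z}=n^{-1/2}\sum_i\bm{z}_i$, summed over at most $n$ indices, $n\ge2$, have covariance $\bm{\Xi}$ with $\lambda_{\min}(\bm{\Xi})\ge\kappa$, and let $\bm{G}\sim\mathcal{N}(\bm{0},\bm{\Xi})$. If $H:\RR^D\to[0,1]$ is differentiable, $|\nabla H|\le2/\sigma$ and $\nabla H$ is $8/\sigma^2$-Lipschitz, then
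\[
|\EE H(\bm{Z})-\EE H(\bm{G})|\le C\Big\{\frac\rho\sigma+\Big(\frac\rho\sigma\Big)^2\log n\Big\},\qquad\rho=\frac{DL^4}{\sqrt n},
\]
where $C$ depends only on $\kappa$.
\end{proposition}

\noindent\textit{Proof}: For $t\in\mathbb{Z}$ define
\[
\bm{d}_t=\bm{Z}-\bm{Z}^t,\qquad
\bar{\bm{d}}_t=\EE[\bm{d}_t\,|\,(\eta_s,\eta_s'):s\le t],\qquad
\bm{T}=\frac12\sum_t\bar{\bm{d}}_t\bm{d}_t^\top .
\]

\noindent(1) Size of the increments.
The numbers $c_{t,a}=\sum_i\delta_a(i-t)^{1/2}$ satisfy $c_{t,a}\le L$ and $\sum_tc_{t,a}\le nL$. Moreover
\[
\|\bar d_{t,a}\|_4\le\|d_{t,a}\|_4\le c_{t,a}^2/\sqrt n\le L^2/\sqrt n.
\]
In particular the series over $t$ below converge absolutely. By the Cauchy--Schwarz inequality and Lemma~\ref{lem_mom}(a),
\begin{equation}\label{incr}
\sum_t\EE|\bm{d}_t|^4\le\frac D{n^2}\sum_{t,a}c_{t,a}^8\le\rho^2,\qquad
\tr\bm{\Xi}\le\frac1n\sum_{t,a}c_{t,a}^4\le DL^4.
\end{equation}

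\noindent(2) Integration by parts.
Let $g:\RR^D\to\RR^D$ be smooth with bounded Jacobian $\nabla g$, and suppose that $M_3(g)=\sup_{\bm{y},|\bm{v}|=1}|\partial_{\bm{v}}^3g(\bm{y})|$ is finite. Integrating $\eta_t'$ out of $\bar{\bm{d}}_t$ leaves $\EE[\bm{Z}|\cF_t]-\EE[\bm{Z}|\cF_{t-1}]$, and these differences sum to $\bm{Z}$. Swapping $\eta_t$ and $\eta_t'$ exchanges $\bm{Z}$ with $\bm{Z}^t$ and changes the signs of $\bm{d}_t$ and $\bar{\bm{d}}_t$. Hence
\[
\EE\langle\bm{Z},g(\bm{Z})\rangle=\sum_t\EE\langle\bar{\bm{d}}_t,g(\bm{Z})\rangle=\frac12\sum_t\EE\langle\bar{\bm{d}}_t,g(\bm{Z})-g(\bm{Z}^t)\rangle .
\]
By the trapezoidal rule,
\[
\Big|g(\bm{Z})-g(\bm{Z}^t)-\tfrac12\{\nabla g(\bm{Z})+\nabla g(\bm{Z}^t)\}\bm{d}_t\Big|\le\tfrac1{12}M_3(g)|\bm{d}_t|^3 .
\]
The same swap shows that the two Jacobian terms contribute equally to the expectation. Since $\EE[|\bar{\bm{d}}_t||\bm{d}_t|^3]\le\EE|\bm{d}_t|^4$, \eqref{incr} gives
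\begin{equation}\label{ibp}
\big|\EE\langle\bm{Z},g(\bm{Z})\rangle-\EE\langle\bm{T},\nabla g(\bm{Z})\rangle\big|\le M_3(g)\rho^2 .
\end{equation}
Taking $g$ linear shows that $\EE\bm{T}=\bm{\Xi}$.

\medskip\noindent(3) Concentration of $\bm{T}$.
Fix $s$, and let a tilde indicate that the pair $(\eta_s,\eta_s')$ has been replaced by an independent copy. The four terms of $\Delta_tz_{i,a}-\widetilde{\Delta_tz_{i,a}}$ can be paired in two ways. So its $L^4$-norm is at most
\[
2\min\{\delta_a(i-t),\delta_a(i-s)\}\le2\delta_a(i-t)^{1/2}\delta_a(i-s)^{1/2},
\]
and this also holds for $s=t$. Summing over $i$ and $t$ gives
\[
\sum_t\|d_{t,a}-\widetilde d_{t,a}\|_4\le2Lc_{s,a}/\sqrt n.
\]
The same bound holds for $\bar d_{t,a}$, by Jensen's inequality when $t\ge s$, and because $\bar d_{t,a}$ is unchanged when $t<s$. H\"older's inequality and step (1) now yield
\[
\|T_{aa'}-\widetilde T_{aa'}\|_2\le L^3(c_{s,a}+c_{s,a'})/n.
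\]
The squares sum over $s$ to at most $4L^8/n$. By the Efron--Stein inequality, that is, Lemma~\ref{lem_mom}(a) with $r=2$ for the sequence of pairs, this bounds ${\rm Var}(T_{aa'})$. Thus $\EE|\bm{T}-\bm{\Xi}|\le2\rho$, and \eqref{ibp} becomes
\begin{equation}\label{stein}
\big|\EE\langle\bm{\Xi},\nabla g(\bm{Z})\rangle-\EE\langle\bm{Z},g(\bm{Z})\rangle\big|\le2\rho\sup|\nabla g|+\rho^2M_3(g).
\end{equation}

\noindent(4) Interpolation.
Take $\bm{G}$ independent of $\bm{Z}$, and for $s\in[0,1]$ put
\[
H_s(\bm{y})=\EE H(\bm{y}+\sqrt s\,\bm{G}),\qquad\varphi(s)=\EE H_s(\sqrt{1-s}\,\bm{Z}).
\]
For $0<s<1$ we have $\partial_sH_s=\frac12\langle\bm{\Xi},\nabla^2H_s\rangle$. So $2|\varphi'(s)|$ is the left-hand side of \eqref{stein} for $g(\bm{y})=(1-s)^{-1/2}\nabla H_s(\sqrt{1-s}\,\bm{y})$. Write $\bm{G}=\bm{\Xi}^{1/2}\bm{N}$ and $\bm{v}'=\bm{\Xi}^{-1/2}\bm{v}$ for a unit vector $\bm{v}$. Differentiating the Gaussian density gives
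\begin{align*}
\nabla^2H_s(\bm{y})&=s^{-1/2}\,\EE\big[\nabla H(\bm{y}+\sqrt s\,\bm{G})\bm{N}^\top\big]\bm{\Xi}^{-1/2},\\
\partial_{\bm{v}}^2\nabla H_s(\bm{y})&=s^{-1}\,\EE\big[\nabla H(\bm{y}+\sqrt s\,\bm{G})(\langle\bm{v}',\bm{N}\rangle^2-|\bm{v}'|^2)\big].
\end{align*}
The coordinates of $\bm{N}$ are orthonormal in $L^2$, so Bessel's inequality bounds the Frobenius norm of the first expectation by $2/\sigma$. The second expression is $16/(\kappa s\sigma^2)$-Lipschitz in $\bm{y}$. Hence $\sup|\nabla g|\le C/(\sigma\sqrt s)$ and $M_3(g)\le C/(\sigma^2s)$, and
\[
|\varphi(1)-\varphi(1/n)|\le C\int_{1/n}^1\Big(\frac\rho{\sigma\sqrt s}+\frac{\rho^2}{\sigma^2s}\Big)\,\mathrm{d}s\le C\Big\{\frac\rho\sigma+\Big(\frac\rho\sigma\Big)^2\log n\Big\}.
\]
Finally, $H$ is $2/\sigma$-Lipschitz and $\kappa\le\tr\bm{\Xi}\le DL^4$, so
\[
|\varphi(1/n)-\varphi(0)|\le\frac4\sigma\sqrt{\tr\bm{\Xi}/n}\le C\rho/\sigma.
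\]
As $\varphi(0)=\EE H(\bm{Z})$ and $\varphi(1)=\EE H(\bm{G})$, the proof is complete. \hfill$\square$

\section{Auxiliary lemmas}\label{appD}

The first lemma is the smoothing of \citet[Lemma 2.3]{Bentkus}, combined with the bound $4D^{1/4}$ of \cite{Ball} on the Gaussian perimeter of a convex set. Both are given in this form by \citet[Proposition 1.1, Example 1.1, Lemmas 2.1 and 2.2]{Raic}.

\begin{lemma}[Ball, Bentkus]\label{lem_smooth}
Let $K\subset\RR^D$ be closed and convex, $\sigma>0$, and $\bm{G}\sim\mathcal{N}(\bm{0},\bm{\Xi})$ with $\lambda_{\min}(\bm{\Xi})\ge\kappa$. There are differentiable functions $0\le H_-\le\bm{1}_K\le H_+\le1$ such that $|\nabla H_\pm|\le2/\sigma$, the gradients $\nabla H_\pm$ are $8/\sigma^2$-Lipschitz, and
\[
\EE[H_+(\bm{G})-H_-(\bm{G})]\le8D^{1/4}\sigma/\sqrt\kappa.
\]
\end{lemma}

The next lemma collects standard bounds of \cite{Wu05,Wu07}.

\begin{lemma}\label{lem_mom}
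Let $r\ge2$, and let $U,U'$ be functions of $\{\eta_t\}$ in $L^r$.\\
(a) For $s\le\infty$, $\|\EE[U|\cF_s]-\EE U\|_r^2\le(r-1)\sum_{t\le s}\|\Delta_tU\|_r^2$.\\
(b) The time shifts $U_i$ of $U$ satisfy $\|\sum_{i=1}^N(U_i-\EE U_i)\|_r\le\sqrt{(r-1)N}\,\Theta_r(U)$.\\
(c) For $U,U'\in L^4$, $\Theta_2(UU')\le\|U\|_4\Theta_4(U')+\|U'\|_4\Theta_4(U)$.
\end{lemma}

\noindent\textit{Proof}: Martingale differences $X_t$ satisfy $\|\sum_tX_t\|_r^2\le(r-1)\sum_t\|X_t\|_r^2$, which is Burkholder's inequality in the form of \citet[Theorem 2.1]{Rio}. For (a), apply it to $X_t=\EE[U|\cF_t]-\EE[U|\cF_{t-1}]=\EE[\Delta_tU|\cF_t]$. For (b), apply (a) and note that the numbers $\sum_{i=1}^N\|\Delta_tU_i\|_r$ are at most $\Theta_r(U)$ and sum over $t$ to $N\Theta_r(U)$. Part (c) is H\"older's inequality. \hfill$\square$

\medskip
The last lemma is a form of the usual total variation bound for Gaussian laws; see \cite{DMR}.

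\begin{lemma}\label{lem_tv}
If $\lambda_{\min}(\bm{\Xi})\ge\kappa$, then for any matrices $\bm{A},\bm{A}'$ of the same size with $D$ rows,
\[
d_{\rm TV}\big(\mathcal{N}(\bm{0},\bm{A}'\bm{A}'^\top),\mathcal{N}(\bm{0},\bm{\Xi})\big)\le C\big(|\bm{A}\bm{A}^\top-\bm{\Xi}|+|\bm{A}'-\bm{A}|\big),
\]
where $C$ depends only on $\kappa$.
\end{lemma}

\noindent\textit{Proof}: After multiplication by $\bm{\Xi}^{-1/2}$ we may take $\bm{\Xi}=\bm{I}$. Let $e$ be the sum in parentheses. We may assume $e\le1/10$, so that $\|\bm{A}\|^2\le1.1$ and
\[
|\bm{A}'\bm{A}'^\top-\bm{I}|\le|\bm{A}\bm{A}^\top-\bm{I}|+2\|\bm{A}\||\bm{A}'-\bm{A}|+|\bm{A}'-\bm{A}|^2\le3e.
\]
The eigenvalues $\mu_k$ of $\bm{A}'\bm{A}'^\top-\bm{I}$ thus lie in $[-1/2,1/2]$. The Kullback--Leibler divergence of the first law from the second is $\frac12\sum_k\{\mu_k-\log(1+\mu_k)\}\le\frac12\sum_k\mu_k^2\le9e^2/2$. Pinsker's inequality finishes the proof. \hfill$\square$

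\end{document}
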